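# Online Learning with Sparse Costs and Adversarial Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far sparsity protects an online learner from delayed feedback. The player assigns values from an alphabet $\Sigma$ to $n$ variables, and each cost is an arbitrary bounded function of $k$ of them. Let $B=n\ln|\Sigma|$, let $D$ be the sum of delays, and let $C\le D$ count the concurrent pairs of rounds that share a variable. Quanrud and Khashabi proved the regret bound $O(\sqrt{BD})$. We give an algorithm with regret
$$O\Big(\sqrt{B\,C^{1/k}D^{1-1/k}}\Big),$$
and a lower bound over large alphabets that matches it up to an absolute constant, for every $k$. Hence $d$ workers that never touch a common variable accelerate learning by a factor of $\Theta(d^{1/k})$, rather than $d$. For pairwise costs on binary variables, the optimal regret is $\Theta(\sqrt{nC\log(2D/C)})$. In both cases the obstruction is a locally decodable code.

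## 1 Introduction

Here is a game played on $n$ variables, each ranging over a finite alphabet $\Sigma$. In round $t$ we choose an assignment $x_t\in K=\Sigma^n$, possibly at random, and pay $f_t(x_t)\in[0,1]$. The cost $f_t$ is *sparse*: it depends only on the variables in a nonempty *support* $h_t\subseteq[n]$ of size at most $k$. It is otherwise arbitrary. After $T$ rounds, our regret is
$$R(T)=\mathbf E\sum_{t=1}^T f_t(x_t)-\min_{y\in K}\sum_{t=1}^T f_t(y).$$
For example, the variables may be the records of users and items, with each cost scoring one user against one item. The pairwise game includes online max-cut and online local learning [2, 3]. With immediate feedback, exponential weights has regret $O(\sqrt{BT})$, where $B=n\ln|\Sigma|$.

Now let an adversary delay the feedback. Quanrud and Khashabi [1, Theorem A.5] showed that the regret is then $O(\sqrt{BD})$, where $D$ is the sum of the delays. This bound promises nothing to a parallel system. With $d$ workers we have $D\approx dT$, so we play $d$ times faster but need $d$ times as many rounds. The bound is tight because the adversary can repeat one cost while its feedback is withheld [4, 5].

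Sparsity is the usual explanation for why asynchronous learning works anyway. Concurrent rounds seldom share a variable, and so should seldom interfere. For convex costs, versions of this principle were proved by Recht *et al.* [6], Duchi *et al.* [7], and McMahan and Streeter [8]. Pan *et al.* [9] schedule updates so that no conflicts occur at all. Quanrud and Khashabi observe that their own delay term vanishes for unconstrained gradient descent with orthogonal gradients, and propose it as the place to exploit sparsity [1, Remark 2.3]. Their next section treats discrete problems, for which they give no counterpart. It is natural to guess that here, too, only the concurrent rounds that share a variable should count.

Another body of work refines the dependence on the delay sequence, for instance by pooling learners [10] or by skipping very late rounds [11, 12, 13]. These refinements do not go below $\sqrt{BD}$ when the delays are all equal. To our knowledge, no better bound was known for arbitrary costs on $k\ge2$ variables even in the absence of conflicts, and no lower bound excluded the guess above.

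We use the delay notation of [1]. Round $t$ has delay $d_t\ge1$, and $f_t$ can be used from round $t+d_t$ on. We may assume $t+d_t\le T+1$. Round $t$ is *pending* in rounds $t,\dots,t+d_t-1$. Two rounds $s\le t$ are *concurrent* if $s$ is pending in round $t$, and they *conflict* if also $h_s\cap h_t\ne\emptyset$. We include the case $s=t$, so there are exactly $\sum_t d_t$ concurrent pairs. The adversary fixes the costs, supports and delays in advance, subject to known budgets $T\le C\le D$: there are at most $D$ concurrent pairs and at most $C$ conflicting pairs. Thus $C=T$ means that distinct rounds never conflict. Unless stated otherwise, the player sees $h_t$ just after choosing $x_t$, and feedback is timestamped. Delays are not announced.

We show that the guess is false for every $k\ge2$, and we find the correct rate. If $n\ge kD/C$ and $\Sigma$ is large enough in terms of $k$ and $D/C$, then the minimax regret is
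$$\Theta\Big(\min\Big\{T,\ \sqrt{B\,C^{1/k}D^{1-1/k}}\Big\}\Big),\tag{1}$$
with constants that do not depend on $k$. The upper bound holds for all $n$ and $\Sigma$. With $d$ workers and no conflicts, a small average regret $\epsilon$ therefore takes $\Theta(Bd^{1-1/k}/\epsilon^2)$ rounds, and the best possible speedup is $\Theta(d^{1/k})$.

The explanation comes from coding theory. If the best assignment is a word of a locally decodable code, then many disjoint groups of variables determine the same message bit. The adversary can ask for that bit $d$ times without touching any variable twice. Conversely, the impossibility proofs for such codes, due to Katz and Trevisan [14] and Kerenidis and de Wolf [15], can be turned into regularizers. A related link between these codes and uniform convergence of independent samples was found by Briët, Dvir and Gopi [16].

**Paper organization** Section 2 proves the upper bound in (1), and Section 3 proves the lower bound. Section 4 lists what remains open. Appendix A improves the rate for binary variables and settles the pairwise binary case. Appendix B removes the need for timestamps and observed supports, at the price of a factor $O(\log T)$.

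## 2 Delayed leaders for sparse costs

**Regularized leaders** The player draws $x_t$ from a distribution $\mu_t$ on $K$. We write $f(\mu)$ for the mean of $f$ under $\mu$, $\mu^S$ for the marginal of $\mu$ on $S\subseteq[n]$, and $H$ for entropy in nats. To keep all functions smooth, we work in the set $\Omega$ of distributions that give every point mass at least $1/(T|K|)$. The Bregman divergence of a convex function $\varphi$ is
$$D_\varphi(\mu|\nu)=\varphi(\mu)-\varphi(\nu)-\nabla\varphi(\nu)\cdot(\mu-\nu).$$

Exponential weights regularizes with the entropy of all the variables. We use the entropy of a small random sample of them. Let $\theta=D/C$ and $p=\theta^{-1/k}$, and let $S$ contain each variable independently with probability $p$. Define
$$\Psi(\mu)=-\mathbf E_S\,H(\mu^S),\qquad \psi_h(\mu)=-H(\mu^h).\tag{2}$$

**Repelling the leader** For a set $A$ of rounds and $s\in A$, the *load* of $s$ in $A$ is
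$$\omega_A(s)=|A|+\theta\cdot|\{r\in A: h_r\cap h_s\neq\emptyset\}|.$$
Let $\mathcal P_t$ be the set of rounds pending in round $t$. For $s\le t$, let $N_s^t$ be the set of rounds $r\le t$ that are concurrent with $s$, in either order, and let $\lambda_s^t=1/\omega_{N_s^t}(s)$. This weight is known at the end of round $t$ and is nonincreasing in $t$.

Given $\eta>0$, the algorithm `follow-the-repelled-leader` chooses
$$\mu_t\in\arg\min_{\mu\in\Omega}\Big\{\eta\sum_{s:\,s+d_s\le t}f_s(\mu)+2\Psi(\mu)-\sum_{s\in\mathcal P_t\setminus\{t\}}\lambda_s^{t-1}D_{\psi_{h_s}}(\mu|\mu_s)\Big\}.\tag{3}$$

Each pending round borrows some of the curvature of $\Psi$ and returns it when its feedback arrives. Treating the regularizer as a budget shared among pending rounds is the idea behind the Banker framework of Huang, Dai and Huang [17]. Here a round borrows curvature only on its own support, and its share may shrink while it waits.

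**Theorem 2.1.** *Let $\eta=2\sqrt{pB/D}$. For all costs with supports of size at most $k$, and all delays within the budgets $C$ and $D$,* `follow-the-repelled-leader` *has regret*
$$R(T)\le 2\sqrt{B\,C^{1/k}D^{1-1/k}}+1.$$

When $C=D$, this recovers the bound of [1]. When $k=1$, only conflicts matter. For $k\ge2$, the bound is a weighted geometric mean of these two extremes. The program (3) is convex, as we show below. Like exponential weights, it has dimension $|K|$, and we make no claim of computational efficiency.

The proof needs two lemmas. The first says that the regularizer can be split among many supports at once. It adapts the sampling argument of Katz and Trevisan [14].

**Lemma 2.2.** *The smooth convex functions in (2) have the following properties on $\Omega$, with $\rho=pB$.*

*(a) $\max\Psi-\min\Psi\le\rho$.*

*(b) If $f:K\to[0,1]$ has support $h$, then $(f(\nu)-f(\mu))^2\le\frac12D_{\psi_h}(\mu|\nu)$.*

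*(c) For every set $A$ of rounds, $\Psi-\sum_{s\in A}\psi_{h_s}/\omega_A(s)$ is convex.*

*Proof.* Part (a) follows from $0\le H(\mu^S)\le|S|\ln|\Sigma|$. Part (b) is Pinsker's inequality, because $D_{\psi_h}(\mu|\nu)$ is the relative entropy of $\mu^h$ with respect to $\nu^h$.

For (c), give each $s\in A$ an independent coin that shows heads with probability $p^{k-|h_s|}$. Let $E_s$ be the event that this coin shows heads and $h_s\subseteq S$. Then $\mathbf P[E_s]=p^k=1/\theta$, and $E_r$ and $E_s$ are independent when $h_r\cap h_s=\emptyset$. Let $Z$ be the number of these events that occur. Put $\alpha_s=1/Z$ if $E_s$ occurs, and $\alpha_s=0$ otherwise. Then $\sum_s\alpha_s\le1$, and for every outcome,
$$H(\mu^S)-\sum_s\alpha_sH(\mu^{h_s})=\sum_s\alpha_s\big(H(\mu^S)-H(\mu^{h_s})\big)+\Big(1-\sum_s\alpha_s\Big)H(\mu^S).$$
If $\alpha_s>0$, then $h_s\subseteq S$, so $H(\mu^S)-H(\mu^{h_s})$ is a conditional entropy and is concave in $\mu$. The right side is therefore concave. Taking expectations, $\Psi-\sum_s\mathbf E[\alpha_s]\,\psi_{h_s}$ is convex.

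Let $c_s$ be the number of $r\in A$ with $h_r\cap h_s\ne\emptyset$. By Jensen's inequality,
$$\mathbf E[\alpha_s]=p^k\,\mathbf E[1/Z\mid E_s]\ge\frac{p^k}{\mathbf E[Z\mid E_s]}\ge\frac{p^k}{c_s+p^k|A|}=\frac1{\omega_A(s)}.$$
Lowering the coefficient $\mathbf E[\alpha_s]$ to $1/\omega_A(s)$ adds a convex function, so (c) follows. ■

By (b) and the arithmetic–geometric mean inequality, every $\omega>0$ satisfies
$$\eta\,(f(\nu)-f(\mu))\le\frac1\omega D_{\psi_h}(\mu|\nu)+\frac{\eta^2\omega}{8}.\tag{4}$$

The second lemma strengthens the `be-the-leader` inequality of Kalai and Vempala [18]. We state it in a form that also serves Appendix B. A *spring* $J$ consists of times $1\le a_J<b_J\le T+1$, a smooth convex function $\varphi_J$, and weights $\lambda_J^{a_J}\ge\dots\ge\lambda_J^{b_J-1}>0$. Write $\lambda_J$ for the last weight. Given finitely many springs and a smooth function $\Phi$, for $t=1,\dots,T+1$ let $\mu_t$ minimize over $\Omega$ the function
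$$G_t(\mu)=\eta\sum_{s:\,s+d_s\le t}f_s(\mu)+\Phi(\mu)-\sum_{J:\,a_J<t<b_J}\lambda_J^{t-1}D_{\varphi_J}(\mu|\mu_{a_J}).$$
Attaching the springs that start at time $t$ gives
$$G_t^+(\mu)=G_t(\mu)-\sum_{J:\,a_J=t}\lambda_J^tD_{\varphi_J}(\mu|\mu_t).$$

**Lemma 2.3.** *If $G_1^+,\dots,G_T^+$ are convex, then for every $\mu^*\in\Omega$,*
$$\eta\sum_{s=1}^T\big(f_s(\mu_{s+d_s})-f_s(\mu^*)\big)+\sum_J\lambda_JD_{\varphi_J}(\mu_{b_J}|\mu_{a_J})\le\max_\Omega\Phi-\min_\Omega\Phi.$$

*Proof.* The functions $G_t$ and $G_t^+$ have the same value and gradient at $\mu_t$. Hence $\mu_t$ satisfies the first-order optimality condition for the convex function $G_t^+$, and $G_t^+(\mu_{t+1})\ge G_t(\mu_t)$.

Divergences are nonnegative and weights do not increase, so for every $\mu$,
$$G_{t+1}(\mu)\ge G_t^+(\mu)+\eta\sum_{s:\,s+d_s=t+1}f_s(\mu)+\sum_{J:\,b_J=t+1}\lambda_JD_{\varphi_J}(\mu|\mu_{a_J}).$$
Substituting $\mu=\mu_{t+1}$ and summing over $t\in[T]$ gives
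$$\eta\sum_sf_s(\mu_{s+d_s})+\sum_J\lambda_JD_{\varphi_J}(\mu_{b_J}|\mu_{a_J})\le G_{T+1}(\mu_{T+1})-G_1(\mu_1).$$
Finally, $G_1=\Phi$ and $G_{T+1}(\mu_{T+1})\le G_{T+1}(\mu^*)=\eta\sum_sf_s(\mu^*)+\Phi(\mu^*)$. ■

*Proof of Theorem 2.1.* The update (3) is the case $\Phi=2\Psi$ with one spring for each round $s$. This spring runs from $s$ to $s+d_s$, with function $\psi_{h_s}$ and weights $\lambda_s^t$.

We first check convexity. Up to an affine function,
$$G_t^+=\Big(\Psi-\sum_{s\in A}\lambda_s^{t-1}\psi_{h_s}\Big)+\big(\Psi-\lambda_t^t\psi_{h_t}\big),\qquad A=\mathcal P_t\setminus\{t\}.$$
The rounds in $A$ are pairwise concurrent. Thus $A\subseteq N_s^{t-1}$ and $\lambda_s^{t-1}\le1/\omega_A(s)$ for each $s\in A$. Also $\lambda_t^t\le1/\omega_{\{t\}}(t)$. Both brackets are convex by Lemma 2.2(c). So $G_t^+$ is convex, and hence so is $G_t$.

Let $\omega_s$ be the load of $s$ in the set of all rounds concurrent with $s$. The last weight of spring $s$ is $1/\omega_s$. Each concurrent pair contributes to at most two of these loads, so
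$$\sum_{s=1}^T\omega_s\le2D+2\theta C=4D.\tag{5}$$
By (4),
$$\eta\big(f_s(\mu_s)-f_s(\mu_{s+d_s})\big)\le\frac1{\omega_s}D_{\psi_{h_s}}(\mu_{s+d_s}|\mu_s)+\frac{\eta^2\omega_s}8 .$$
We sum over $s$ and add the inequality of Lemma 2.3. The divergences cancel, leaving
$$\sum_{s=1}^T\big(f_s(\mu_s)-f_s(\mu^*)\big)\le\frac{2\rho}\eta+\frac{\eta D}2=2\sqrt{\rho D}.$$
Let $\mu^*$ put weight $1-1/T$ on the best assignment and spread the rest uniformly. Its total cost exceeds the optimum by at most $1$. Since $\rho D=B\,C^{1/k}D^{1-1/k}$, the theorem follows. ■

*Remark* 2.4. The proof uses only properties (a)–(c). Any smooth convex functions with these properties give $R(T)\le2\sqrt{\rho D}+1$ with $\eta=2\sqrt{\rho/D}$. The section also applies verbatim when the player and the comparator are confined to an arbitrary feasible set $K\subseteq\Sigma^n$.

## 3 Delaying with codes

**Repeating a question** The standard lower bound for delays [4, 5] groups the rounds into batches and repeats one random cost throughout each batch. The player must guess one coin many times before learning whether the guess was right. This argument is useless when $C$ is small, because all the rounds of a batch conflict.

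**Repeating it on disjoint variables** Fix $k$. An *$(M,d)$-code* is a map $E:\{0,1\}^M\to\Sigma^n$ with the following property. For each $i\in[M]$, there are $d$ pairwise disjoint sets $h\subseteq[n]$ of size at most $k$, each with a decoder $g_{i,h}:\Sigma^h\to\{0,1\}$ such that
$$g_{i,h}\big(E(w)|_h\big)=w_i\qquad\text{for all }w\in\{0,1\}^M.$$
This is the matching form of a locally decodable code [14]. It lets the adversary ask for $w_i$ in $d$ ways that never conflict.

**Theorem 3.1.** *Let $T\le C\le D$ and $n\ge kD/C$, and let $|\Sigma|$ be sufficiently large in terms of $k$ and $\lfloor D/C\rfloor$. For every player there is an adversary within the budgets $C$ and $D$ such that*
$$R(T)\ge\frac1{36}\min\Big\{T,\ \sqrt{B\,C^{1/k}D^{1-1/k}}\Big\}.$$
*This holds even if the player is told all supports and delays in advance.*

Theorems 2.1 and 3.1, together with the trivial bound $R(T)\le T$, prove (1). For example, with pairwise costs, no conflicts, and at most $d$ pending rounds, delay multiplies the worst-case regret by $\Theta(d^{1/4})$.

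We first turn codes into adversaries, and then construct the codes.

**Lemma 3.2.** *Suppose that $\Sigma^n$ admits an $(M,d)$-code, and let $c\ge1$ be an integer. There are supports and delays, with at most $cT$ conflicting pairs and at most $cdT$ concurrent pairs, on which every player can be forced to have regret at least $\min\{T/2,\ \frac14\sqrt{cdMT}\}$.*

*Proof.* Let $\tau=cd$. A *batch for bit $i$* consists of $\tau$ consecutive rounds that use each of the $d$ decoding sets of $i$ as the support $c$ times. The batch has its own fair coin $\xi\in\{0,1\}$. A round with support $h$ has cost
$$f(x)=\mathbf 1\big[g_{i,h}(x|_h)\ne\xi\big].$$
All feedback from a batch is delivered at its end. Each round then has delay at most $cd$, and conflicts with at most $c$ rounds, itself included. The player's choices during a batch are independent of its coin, so every round of the batch costs the player $1/2$ in expectation.

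Suppose that $T\le M\tau$. Use a different bit for each batch, truncating the last batch if necessary. The codeword whose message bits equal the coins has cost $0$, so the expected regret is $T/2$.

Otherwise, let $L=\lfloor T/(M\tau)\rfloor\ge T/(2M\tau)$. Play $L$ batches for each bit, and fill the remaining rounds with zero costs of delay $1$. Let $w_i$ be a majority value of the $L$ coins for bit $i$. On those batches, $E(w)$ pays $\tau(L-|S_L|)/2$, where $S_L$ is a sum of $L$ independent signs. Khintchine's inequality gives $\mathbf E|S_L|\ge\sqrt{L/2}$. The expected regret is therefore at least
$$\tfrac12M\tau\sqrt{L/2}\ \ge\ \tfrac14\sqrt{M\tau T}.$$
In both cases, some fixed choice of the coins attains the expected regret. ■

To match Theorem 2.1, we need a code whose message is about $kd^{1-1/k}$ times as long as one symbol. For $k=2$, a code of this order can be read off the caching scheme of Maddah-Ali and Niesen [19], by taking $d$ caches and $d$ broadcasts as the symbols. To obtain a constant independent of $k$, we use commutators and two classical results.

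- *Baranyai's theorem* [20]. If $k$ divides $m$, then the $k$-subsets of $[m]$ can be partitioned into $\binom{m-1}{k-1}$ perfect matchings.
- *The Poincaré–Birkhoff–Witt theorem* [21, Chapter V]. Let $\mathfrak g$ be a Lie algebra over a field, with ordered basis $y_1,\dots,y_\ell$. Let $U$ be its universal enveloping algebra, the associative algebra generated by $\mathfrak g$ subject to $yy'-y'y=[y,y']$. Then the monomials $y_1^{i_1}\cdots y_\ell^{i_\ell}$, with $i_1,\dots,i_\ell\ge0$, form a basis of $U$.

**Lemma 3.3.** *For all integers $k,d\ge1$, there are an integer $b\ge1$ and an $(M,d)$-code with $kd$ symbols of $b$ bits each, such that $M\ge\frac15\,kb\,d^{1-1/k}$.*

*Proof.* If $k=1$, repeat one bit $d$ times. If $d=1$, use the identity map on $k$ bits. Now assume $k,d\ge2$, put $m=kd$, and work over $\mathbb F_2$.

*Step 1: independent commutators.* Let $\mathfrak f$ be the vector space whose basis is the set of words of length $1,\dots,k$ in the letters $e_1,\dots,e_m$. Multiply words by concatenation, and set words longer than $k$ to zero. With the commutator bracket, $\mathfrak f$ is a Lie algebra graded by length, and its elements of degree $k$ are central.

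Call a sequence $u=(u_1,\dots,u_k)$ of distinct elements of $[m]$ *standard* if $u_1$ is its smallest element. For such a sequence, let
$$c_u=[\cdots[[e_{u_1},e_{u_2}],e_{u_3}],\dots,e_{u_k}].$$
This is a sum of rearrangements of $e_{u_1}\cdots e_{u_k}$. Exactly one term begins with $e_{u_1}$, namely $e_{u_1}\cdots e_{u_k}$ itself. This word therefore occurs in $c_u$, and in no $c_{u'}$ with $u'\ne u$ standard. Hence the elements $c_u$ are linearly independent.

*Step 2: one commutator for each matching.* Each $k$-set has $(k-1)!$ standard orderings. By Baranyai's theorem, the standard sequences split into
$$Q=(k-1)!\binom{m-1}{k-1}=(m-1)(m-2)\cdots(m-k+1)\ge(m/2)^{k-1}$$
classes, each consisting of $d$ sequences on disjoint sets. The differences $c_u-c_{u'}$, for $u$ and $u'$ in the same class, span a central subspace, which is an ideal. Let $\mathfrak g$ be the quotient of $\mathfrak f$ by this ideal. It is still graded.

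In $\mathfrak g$, all commutators of class $j$ equal one element $z_j$ of degree $k$. By Step 1, the elements $z_1,\dots,z_Q$ are linearly independent. Extend them to a homogeneous basis of $\mathfrak g$, ordered with the $z_j$ last. Let $U=\bigoplus_{N\ge0}U_N$ be the enveloping algebra with the induced grading. Call a basis monomial of $U$ *marked* if it contains some $z_j$. Let $a_N=\dim U_N$, and let $M_N$ be the number of marked monomials of degree $N$.

*Step 3: the code.* Fix $N\ge1$. A message $w$ assigns a bit to each marked monomial of degree $N$. Let $\phi_w:U_N\to\mathbb F_2$ be the linear map that takes these values and vanishes on the unmarked monomials. For $v\in[m]$, the $v$th symbol of the codeword is the linear map
$$U_{N-1}\to\mathbb F_2,\qquad y\mapsto\phi_w(y\,e_v),$$
which is described by $a_{N-1}$ bits.

A marked monomial has the form $yz_j$. Let $u$ be any of the $d$ sequences of class $j$. In $U$, the element $z_j$ is the iterated commutator of $e_{u_1},\dots,e_{u_k}$, so it is a sum of products that each end in one of these letters. Thus
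$$yz_j=\sum_{i=1}^ky^{(i)}e_{u_i}$$
for some $y^{(i)}\in U_{N-1}$ that do not depend on $w$. The message bit $\phi_w(yz_j)$ is therefore determined by the symbols $u_1,\dots,u_k$. We have built an $(M_N,d)$-code.

*Step 4: the choice of degree.* For $0<\gamma<1$, the Poincaré–Birkhoff–Witt theorem gives
$$F(\gamma):=\sum_{N\ge0}a_N\gamma^N=\prod_{y}\big(1-\gamma^{\deg y}\big)^{-1}<\infty,$$
where $y$ runs over the finite basis of $\mathfrak g$. The unmarked monomials have generating function $(1-\gamma^k)^QF(\gamma)$. Take $\gamma=Q^{-1/k}$. Then
$$\sum_{N\ge1}M_N\gamma^N\ge\Big(1-\frac1e\Big)F(\gamma)=\Big(1-\frac1e\Big)Q^{1/k}\sum_{N\ge1}a_{N-1}\gamma^N .$$
Hence some $N\ge1$ satisfies $M_N\ge(1-1/e)\,Q^{1/k}a_{N-1}$. Set $b=a_{N-1}$, which is positive because $\mathfrak g$ has nonzero elements of degree $1$. Since $k^{1/k}\le3/2$, we have
$$Q^{1/k}\ge\tfrac12(kd)^{1-1/k}\ge\tfrac13k\,d^{1-1/k}.$$
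The lemma follows from $(1-1/e)/3>1/5$. ■

*Proof of Theorem 3.1.* Let $c=\lfloor C/T\rfloor$ and $d=\lfloor D/C\rfloor$. Then $cT\le C$ and $cdT\le D$. Take the code of Lemma 3.3, and assume $|\Sigma|\ge2^b$.

Split off $\lfloor n/(kd)\rfloor$ disjoint groups of $kd$ variables. In each group, store $\lfloor\log_2|\Sigma|/b\rfloor$ independent codewords side by side. Each floor loses a factor of at most $2$, so the result is an $(M,d)$-code in $\Sigma^n$ with
$$dM\ge d\cdot\frac n{2kd}\cdot\frac{\log_2|\Sigma|}{2b}\cdot\frac{kb\,d^{1-1/k}}5\ge\frac{B\,d^{1-1/k}}{20}.$$
Since $cT\ge C/2$ and $d\ge D/(2C)$, this gives $cdMT\ge B\,C^{1/k}D^{1-1/k}/80$. Apply Lemma 3.2 and note that $4\sqrt{80}<36$. ■

*Remark* 3.4. The symbols in Lemma 3.3 can be very long, but a polynomial loss already occurs with short symbols. We use a protocol for the generalized addressing function [22, 23]. Let $m=7j$ and $d=2^m$. A multilinear polynomial $g$ of degree at most $2j$ on $\mathbb F_2^m$ can take arbitrary values on the points of weight at most $2j$. Let these values be the message. Each monomial of $g(u+v)$ has degree at most $j$ in $u$ or in $v$, so
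$$g(u+v)=\sum_{|S|\le j}\alpha_S(u)\prod_{i\in S}v_i+\sum_{|S|\le j}\beta_S(v)\prod_{i\in S}u_i$$
for suitable polynomials $\alpha_S,\beta_S$. Store $(\alpha_S(u))_S$ in a left symbol for each $u$, and $(\beta_S(v))_S$ in a right symbol for each $v$. The $d$ disjoint pairs with $u+v=z$ each decode $g(z)$. Here $b=\binom m{\le j}\le d^{0.6}$ and $M/b=\binom m{\le2j}/\binom m{\le j}=\Omega(d^{0.27})$. By Lemma 3.2, pairwise costs without conflicts force regret $\Omega(\sqrt{BT\,d^{0.27}})$ for large $T$.

*Remark* 3.5. The lower bound also constrains undelayed algorithms. Call a player *local* if it keeps one memory cell of any size per variable, sets each variable from its cell, and processes $f_t$ by reading and writing only the cells in $h_t$. This is the access pattern of [6, 9]. On a schedule without conflicts, such a player chooses the same values on $h_t$ with and without the delays. Taking $C=T$ and $D=\lfloor n/k\rfloor T$ in Theorem 3.1 shows that, for large $\Sigma$ and $T$, every local player has worst-case regret
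$$\Omega\Big(\sqrt{BT\,(n/k)^{1-1/k}}\Big)$$
even with immediate feedback.

## 4 Conclusion

For general costs on $k$ variables, the quantity that measures delay is $C^{1/k}D^{1-1/k}$. Sparsity reduces the regret by a power of $D/C$, but for $k\ge2$ it does not remove the effect of delay, even when concurrent rounds share nothing.

Three questions remain. The first is the exact rate for binary variables when $k\ge3$, which Lemma 3.2 ties to the open problem of the optimal length of binary locally decodable codes (see [24]). The second is whether the logarithmic factor in Appendix B is necessary. The third is which families of costs allow these rates to be attained in polynomial time.

## References

[1] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NIPS*, 2015.

[2] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

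[3] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

[4] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 48(7), 2002.

[5] J. Langford, A. J. Smola, and M. Zinkevich. Slow learners are fast. In *NIPS*, 2009.

[6] B. Recht, C. Ré, S. Wright, and F. Niu. Hogwild: a lock-free approach to parallelizing stochastic gradient descent. In *NIPS*, 2011.

[7] J. Duchi, M. I. Jordan, and B. McMahan. Estimation, optimization, and parallelism when data is sparse. In *NIPS*, 2013.

[8] H. B. McMahan and M. Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. In *NIPS*, 2014.

[9] X. Pan *et al.* Cyclades: conflict-free asynchronous machine learning. In *NIPS*, 2016.

[10] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[11] T. S. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. In *NeurIPS*, 2019.

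[12] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*, 2020.

[13] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[14] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[15] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Sys. Sci.*, 69(3), 2004.

[16] J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. In *ITCS*, 2017.

[17] J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. In *ICML*, 2023.

[18] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Sys. Sci.*, 71, 2005.

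[19] M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 60(5), 2014.

[20] Zs. Baranyai. On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets*. North-Holland, 1975.

[21] N. Jacobson. *Lie Algebras*. Interscience, 1962.

[22] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 33(1), 2003.

[23] A. Ambainis and S. V. Lokam. Improved upper bounds on the simultaneous messages complexity of the generalized addressing function. In *LATIN*, 2000.

[24] O. Janzer and P. Manohar. A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs. arXiv:2411.14276, 2024.

[25] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## A Binary variables with delayed costs

**Sampling in amplitude** Let $\Sigma=\{-1,1\}$. The random sample of Section 2 contains a support with probability $p^k$. Following the quantum argument of Kerenidis and de Wolf [15], we replace probabilities by amplitudes, which roughly halves this exponent.

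Let $m=\lceil k/2\rceil$ and $\theta=D/C$, and now set $p=\frac12\theta^{-1/m}$. Define the unit vectors
$$v_{\pm1}=\big(\sqrt{1-p},\ \pm\sqrt p\big),\qquad v_x=v_{x_1}\otimes\cdots\otimes v_{x_n}.$$
For a signed measure $\mu$ on $K$ and $W\subseteq[n]$, let
$$P(\mu)=\sum_x\mu(x)\,v_xv_x^\top,\qquad\hat\mu(W)=\sum_x\mu(x)\prod_{i\in W}x_i.$$
The vectors $v_x$ form a basis, so $P(\mu)$ is positive definite for $\mu\in\Omega$. We run `follow-the-repelled-leader` with
$$\Psi(\mu)=2^{k+m}\operatorname{tr}\big(P(\mu)\ln P(\mu)\big),\qquad\psi_h(\mu)=\frac12\sum_{\emptyset\ne W\subseteq h}\hat\mu(W)^2.$$

**Theorem A.1.** *For binary variables and a suitable $\eta$, this algorithm has regret*
$$R(T)=O\Big(2^k\sqrt{n\,C^{1/m}D^{1-1/m}\log(2D/C)}\Big).$$
*For $k=2$ and $n\ge2D/C$, the minimax regret is $\Theta\big(\min\{T,\sqrt{nC\log(2D/C)}\}\big)$.*

Thus $d$ workers without conflicts achieve a speedup of $\Theta(d/\log(2d))$ on pairwise binary costs.

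*Proof.* For the upper bound, by Remark 2.4 it suffices to verify (a)–(c) of Lemma 2.2 with $\rho=2^{k+m}np\ln(e/p)$.

For (a), the diagonal of $P(\mu)$ is the law of $n$ independent Bernoulli$(p)$ variables. The eigenvalues majorize the diagonal, so their entropy lies between $0$ and $np\ln(e/p)$.

For (b), the squares of the nonconstant Fourier coefficients of $f$ sum to at most $1/4$. By Cauchy–Schwarz,
$$(f(\nu)-f(\mu))^2\le\frac14\sum_{\emptyset\ne W\subseteq h}\big(\hat\mu(W)-\hat\nu(W)\big)^2=\frac12D_{\psi_h}(\mu|\nu).$$

For (c), fix $\mu\in\Omega$ and a direction $\delta$ of total mass zero. Primes denote derivatives at $\mu$ along $\delta$. Write $\omega_s=\omega_A(s)$. We must show that $\Psi''\ge q$, where
$$q=\sum_{s\in A}\frac1{\omega_s}\sum_{\emptyset\ne W\subseteq h_s}\hat\delta(W)^2.$$

Work in an orthonormal eigenbasis of $P(\mu)$, with eigenvalues $r_a>0$. The Daleckii–Krein formula [25, Section V.3], followed by the inequality between logarithmic and arithmetic means, gives
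$$2^{-k-m}\Psi''=\sum_{a,b}P(\delta)_{ab}^2\,\frac{\ln r_a-\ln r_b}{r_a-r_b}\ge\sum_{a,b}\frac{2P(\delta)_{ab}^2}{r_a+r_b},$$
where the quotient means $1/r_a$ if $r_a=r_b$. In particular, $\Psi$ is convex. By Cauchy–Schwarz, every symmetric matrix $X$ satisfies
$$\big(\operatorname{tr}XP(\delta)\big)^2\le2^{-k-m}\,\Psi''\cdot\operatorname{tr}\big(X^2P(\mu)\big).\tag{6}$$

We now choose $X$. Let $\beta=\sqrt{(1-p)/p}$ and $Y=\begin{pmatrix}0&\beta\\1/\beta&0\end{pmatrix}$. Then $Yv_{\pm1}=\pm v_{\pm1}$. Since $p\le1/2$,
$$\|Y^\top v_{\pm1}\|^2=\frac{p^2}{1-p}+\frac{(1-p)^2}p\le\frac1p.$$
Let $Y_W$ apply $Y$ to each tensor factor in $W$. Partition each set $W$ of size at most $k$ into parts $W_1,W_2$ of size at most $m$, and define the symmetric matrix
$$Z_W=\tfrac12\big(Y_{W_1}^\top Y_{W_2}+Y_{W_2}^\top Y_{W_1}\big).$$
It satisfies $v_x^\top Z_Wv_x=\prod_{i\in W}x_i$ and $\|Z_Wv_x\|\le p^{-m/2}$. Put
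$$X_s=\frac1{\omega_s}\sum_{\emptyset\ne W\subseteq h_s}\hat\delta(W)Z_W,\qquad\alpha_s=\frac1{\omega_s}\sum_{\emptyset\ne W\subseteq h_s}|\hat\delta(W)|,\qquad X=\sum_{s\in A}X_s.$$
Then $\operatorname{tr}XP(\delta)=q$.

If $h_r$ and $h_s$ are disjoint, then $X_r$ and $X_s$ act on different factors of the product vector $v_x$, and
$$\langle X_rv_x,X_sv_x\rangle=(v_x^\top X_rv_x)(v_x^\top X_sv_x)\le\alpha_r\alpha_s.$$
Otherwise this inner product is at most $p^{-m}\alpha_r\alpha_s=2^m\theta\,\alpha_r\alpha_s$. Using $\alpha_r\alpha_s\le(\alpha_r^2+\alpha_s^2)/2$, and then Cauchy–Schwarz on the at most $2^k$ terms of each $\alpha_s$, we obtain
$$\|Xv_x\|^2\le2^m\sum_{s\in A}\omega_s\alpha_s^2\le2^{k+m}q.$$
Averaging over $x\sim\mu$ gives $\operatorname{tr}(X^2P(\mu))\le2^{k+m}q$. Now (6) yields $q^2\le\Psi''q$, which proves (c).

For the lower bound with $k=2$, choose $r\ge1$ with $2^{r-1}\le D/C<2^r$, and let $d=2^{r-1}$. The Hadamard code $w\mapsto(w\cdot u)_{u\in\mathbb F_2^r}$ is an $(r,d)$-code, since any two positions that differ only in coordinate $i$ decode $w_i$. Taking $\lfloor n/2^r\rfloor$ disjoint copies gives an $(M,d)$-code with $dM\ge nr/4$. Lemma 3.2 with $c=\lfloor C/T\rfloor$ then forces regret $\Omega(\min\{T,\sqrt{nCr}\})$, and $r=\Theta(\log(2D/C))$. ■

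## B Late and anonymous feedback

The algorithms of [1] need no timestamps. At the end of each round they use only the sum of the costs delivered in that round. We now restrict the player to this information. In particular, supports are not announced.

The player can no longer attach a spring to each pending round, so we attach springs to intervals of time. Let $L=1+\lfloor\log_2T\rfloor$. A *dyadic interval* is an interval $[a,b)=[1+i2^\ell,\,1+(i+1)2^\ell)$ contained in $[1,T+1)$, for integers $i\ge0$ and $0\le\ell<L$. With $\Psi$ as in (2), the algorithm `follow-the-dyadic-leader` chooses
$$\mu_t\in\arg\min_{\mu\in\Omega}\Big\{\eta\sum_{s:\,s+d_s\le t}f_s(\mu)+L\Psi(\mu)-\sum_{\substack{[a,b)\text{ dyadic}\\a<t<b}}D_\Psi(\mu|\mu_a)\Big\}.$$

**Theorem B.1.** *With $\eta=\sqrt{pB/D}$ and $p=(C/D)^{1/k}$,* `follow-the-dyadic-leader` *has regret*
$$R(T)\le2L\sqrt{B\,C^{1/k}D^{1-1/k}}+1.$$

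Theorem 3.1 applies to this less informed player as well. Hence (1) is also the minimax regret under anonymous feedback, up to the factor $L$.

*Proof.* Apply Lemma 2.3 with $\Phi=L\Psi$ and one spring for each dyadic interval, with function $\Psi$ and weight $1$. Each round lies in at most $L$ dyadic intervals. So $G_t^+$ is a nonnegative multiple of $\Psi$ plus an affine function, and is convex.

Partition each interval $[s,s+d_s)$ into its maximal dyadic subintervals. There are at most two of each length, and so at most $2L$ in all. For a dyadic interval $J=[a,b)$, let $A_J$ be the set of rounds whose partition uses $J$. These rounds are all pending in round $a$, so they are pairwise concurrent. Hence $\omega_{A_J}(s)\le\omega_s$, where $\omega_s$ is the load in (5).

A convex function has nonnegative Bregman divergence, so Lemma 2.2(c) gives
$$\sum_{s\in A_J}\frac{D_{\psi_{h_s}}(\mu_b|\mu_a)}{\omega_s}\le D_\Psi(\mu_b|\mu_a).$$
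Combining this with (4),
$$\eta\sum_{s\in A_J}\big(f_s(\mu_a)-f_s(\mu_b)\big)\le D_\Psi(\mu_b|\mu_a)+\frac{\eta^2}8\sum_{s\in A_J}\omega_s.$$
Sum over $J$. The left side telescopes to $\eta\sum_s(f_s(\mu_s)-f_s(\mu_{s+d_s}))$. By (5), the last terms add up to at most $\eta^2LD$. Adding the inequality of Lemma 2.3 cancels the divergences and leaves
$$\sum_{s=1}^T\big(f_s(\mu_s)-f_s(\mu^*)\big)\le\frac{LpB}\eta+\eta LD=2L\sqrt{pBD}.$$
Choosing $\mu^*$ as in the proof of Theorem 2.1 completes the proof. ■
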